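\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rems}[lemma]{Remarks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Parity \& Finite Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The tangency set of a generic function invariant under a permutation group is determined by a Taylor polynomial. We ask for the degree of this polynomial when the group permutes the rows and the columns of a $k\times d$ matrix, as it does for two-layer networks. If $kd$ is odd, degree three suffices. If $kd$ is even, we prove that the degree must grow at least linearly in $\min\{k,d\}$, so that no fixed number of tangency equations can classify the arcs.
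\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let a finite group $G$ act orthogonally on a Euclidean space $V$, and let $f$ be a smooth invariant function with a critical point at the origin. Arjevani \cite{A} relates the symmetry of this point to that of other critical points by following \emph{tangency arcs}, along which the gradient of $f$ is radial. The arcs are computed from a Taylor polynomial of $f$. For permutation representations, this step is justified in \cite{A} by a finite determinacy result, whose degree comes from the bound of Garsia and Stanton \cite{GS} and is quadratic in $\dim V$. The examples worked out there need far less: terms of degree three or four, whatever the dimension. Moreover, for the representations of symmetric groups in question, the space of invariants of any given degree stabilizes as the dimension grows. One is led to expect a determinacy bound that does not depend on the dimension.

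In this article we show that no such bound exists. It fails for the action of $S_k\times S_d$ on the rows and columns of $k\times d$ matrices, which in the applications of \cite{A} permutes the neurons and the inputs of a network. It also fails for $S_m$-invariant functions of $m\times m$ matrices at critical points where the symmetry has broken into two large blocks. For $k\times d$ matrices the obstruction is arithmetic: the degree is unbounded when $kd$ is even, and equals three when $kd$ is odd.

\section{Main results: determinacy and parity}
We describe the results informally here. The precise statements are Theorems \ref{thm:odd} and \ref{thm:even}. Functions are smooth and, unless otherwise indicated, satisfy $f(0)=0$ and $Df(0)=0$. We write $T^rf$ for the Taylor polynomial of degree $r$ at the origin. A property is \emph{generic} if it holds on an open and dense set of such invariant functions.

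\begin{definition}
The \emph{tangency set} of $f$ is
\[
\mho(f)=\{x\in V \mid \nabla f(x)\in\RR x\}.
\]
An invariant function $f$ is \emph{$r$-determined} if, for every invariant $g$ with $T^rg=T^rf$, the germs of $\mho(g)$ and $\mho(f)$ at the origin are homeomorphic.
\end{definition}

This is the usual sufficiency of jets \cite{Kuo}. The argument in \cite{A} reads regularity off a jet and then produces an equivariant isotopy. We ask only for a homeomorphism, which makes a lower bound stronger.

Let $M(k,d)$ be the space of real $k\times d$ matrices.

\begin{thm*}[Informal, $kd$ odd]
Generically, $(M(k,d),S_k\times S_d)$-invariant functions are $3$-determined.
\end{thm*}

Our main result concerns the other parity.

\begin{thm*}[Informal, $kd$ even]
Let $4\le r\le\min\{k,d\}/3000$. A generic $(M(k,d),S_k\times S_d)$-invariant function $f$ is not $r$-determined. In a certain direction and fixed point space, $T^rf$ has more tangency arcs than $f$. In addition, $T^rf$ is the Taylor polynomial of two invariant functions, one with finitely many arcs and one with an arc that branches infinitely often.
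\end{thm*}

The mechanism is visible in the following function of $(s,z)\in\RR\times\CC$, where $t>0$ stands for the distance to the origin:
\begin{equation}\label{eq:model}
s(|z|^2-t)+\re z^{M}+\lambda t^{m}\re z^{n}.
\end{equation}
Its critical points lie on the circle $|z|^2=t$. If $\lambda=0$, there are $2M$ of them. If $\lambda\ne0$ and $2m+n<M$, the last term dominates the second for small $t$, and there are only $2n$. A term of high order in $t$ can thus decide the count.

To realize this behavior, we first construct a curve of singular points of the cubic $\sum X_{ij}^3$, with parameter $s$, along which a plane $z$ with a large dihedral symmetry becomes degenerate. We then twist a small part of the matrix. The twist destroys part of the dihedral symmetry, but invariants of low degree cannot detect it. An explicit invariant of higher degree does detect it, and supplies the last term of \eqref{eq:model}.

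\begin{rems}
1) Finite determinacy for equivariant bifurcation problems is due to Field \cite{F}. For the standard representation of $S_d$, Field and Richardson \cite{FR} found a mild dependence on parity: in terms of potentials, degree three suffices for odd $d$ and degree four for even $d$. For the tensor product of two standard representations, the cubic invariant is considered in \cite{AF}, and axial branches of network systems are studied in \cite{FGSBL}. We know of no earlier lower bound for this representation that grows with $k$ and $d$.\\
2) For arbitrary permutation groups, large degrees are classical. The dihedral group of order $2d$ has only radial invariants on the plane below degree $d$ \cite{GSS}. The present case is different in kind, since the same nonradial cubic is available in every dimension, and it suffices whenever $kd$ is odd.\\
3) The twist is the construction of Cai, F\"urer and Immerman \cite{CFI}. The invariant that detects it is built from a homomorphism polynomial, see \cite{DPS}, and is evaluated by a parity count of the kind used in \cite{R}. The odd case adapts Gleason's reduction modulo $2$ from complex dynamics, see \cite{E}.
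\end{rems}

\section{Applications}
\subsection{Tangency equations}
The classifications in \cite{A} proceed by solving the first few tangency equations under a nondegeneracy condition, Property $(\mathfrak R_{1,2})$. Higher-order versions of the condition are proposed there for the cases in which it fails. Theorem \ref{thm:even} limits this program. For $(M(k,d),S_k\times S_d)$ with $kd$ even, a generic condition on a jet that fixes the tangency set must involve derivatives of order $\Omega(\min\{k,d\})$.

\subsection{Iterating the construction}
It is suggested in \cite{A2} that tangency arcs be followed again from each newly found critical point. Consider an $(M(m,m),S_m)$-invariant function at a critical point with isotropy $S_k\times S_d$, $k+d=m$. Its germ there can be any $S_k\times S_d$-invariant germ, as one sees by cutting off and summing over the orbit. Theorem \ref{thm:even} covers this representation as well, and its parity hypothesis holds for every $k$ when $m$ is odd. The conclusion concerns generic functions and two large blocks. It makes no claim about a particular loss function.

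\section{The tangency set}
\subsection{Preliminaries}
We write $\cS(E)$ for the unit sphere of $E$ and $g_j$ for the homogeneous part of degree $j$ of the Taylor series of $g$. The nonzero points of $\mho(g)$ are the critical points of $g$ on spheres about the origin. If $g$ is invariant and $H\le G$, then $\nabla g$ preserves the fixed point space $V^H$, and so $\mho(g)\cap V^H=\mho(g|_{V^H})$.

We use two classical facts. Every formal power series is the Taylor series of a smooth function (Borel). A smooth function that is even in each of two variables $z_1,z_2$ is a smooth function of $z_1^2,z_2^2$ and the remaining variables \cite{W,S}.

\subsection{Blowing up along an eigenspace}
The next lemma is a variational form of the standard blowing-up construction \cite{BMS,FR}.

\begin{lemma}\label{lem:blow}
Let $g$ be a function on a Euclidean space $L$. Every small $x\in\mho(g)$ lies within $O(\|x\|^2)$ of an eigenspace of $\nabla^2g(0)$. For each eigenspace $E$ there are smooth maps $\bar g(X,t)\in\RR$ and $\Theta(X,t)\in\cS(L)$, defined for $X\in\cS(E)$ and small $|t|$, with the following properties.
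\begin{enumerate}[leftmargin=*]
\item $\Theta(X,0)=X$. For $t>0$, the map $X\mapsto t\Theta(X,t)$ is a bijection from the critical points of $\bar g(\cdot,t)$ to the points of $\mho(g)$ of norm $t$ that lie near $E$.
\item $\bar g=g_3+t(g_4+R)+O(t^2)$, where $R$ is a quartic form determined by $g_2$ and $g_3$.
\item The construction commutes with linear isometries preserving $g$ and is smooth in parameters. Each derivative of $\bar g$ at $t=0$ depends on a finite jet of $g$.
\item For a family $g+\lambda h$, with $h$ homogeneous of degree $m\ge3$, we have $\partial_\lambda\bar g=t^{m-3}h(\Theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=\nabla^2g(0)$. If $\nabla g(x)=\eta x$, then $(A-\eta)x=O(\|x\|^2)$. Hence $\eta$ is within $O(\|x\|)$ of an eigenvalue, and the first assertion follows.

Let $\eta_0$ be the eigenvalue on $E$. The points of norm $t$ within $O(t^2)$ of $E$ have the form $t\Theta$, where $\Theta=\sqrt{1-t^2\|Y\|^2}\,X+tY$ and $Y\in E^\perp$ is bounded. The function $\Phi=t^{-3}(g(t\Theta)-\eta_0t^2/2)$ is smooth, and
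\[
\Phi=g_3(X)+t\Big(\tfrac12\langle(A-\eta_0)Y,Y\rangle+Dg_3(X)Y+g_4(X)\Big)+O(t^2).
\]
Since $A-\eta_0$ is invertible on $E^\perp$, the equation $t^{-1}\partial_Y\Phi=0$ has a unique bounded solution $Y(X,t)$, and this solution is smooth. Substituting it in $\Phi$ defines $\bar g$ and gives (1)--(3). Item (4) holds because $\Phi$ is stationary in $Y$.
\end{proof}

\subsection{Polynomial tangency sets}
\begin{lemma}\label{lem:tame}
For every invariant $f$ and $r\ge1$, there is an invariant polynomial $g$ with $T^rg=T^rf$ such that the germ of $\mho(g)$ is a finite union of arcs meeting only at the origin.
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_l$ generate the polynomial invariants, and put $g_\lambda=T^rf+\|x\|^{2r}\sum\lambda_ip_i$ for $\lambda\in\RR^l$. Let $x\ne0$ have isotropy $K$. The gradients $\nabla p_i(x)$ span $V^K$. Indeed, given $y\in V^K$, we may average over $G$ a polynomial whose gradient is $y$ at $x$ and zero on the rest of the orbit. Therefore the condition $x\in\mho(g_\lambda)$ confines $\lambda$ to an affine subspace of codimension $\dim V^K-1$. The semialgebraic set of all such pairs $(\lambda,x)$ thus has dimension at most $l+1$. For some $\lambda$, the semialgebraic set $\mho(g_\lambda)$ then has dimension at most one, as required.
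\end{proof}

\section{The symmetric tangency set}
\subsection{Preliminaries}
From now on $G=S_k\times S_d$ and $k,d\ge3$. The representation $M(k,d)$ is the sum of four nonisomorphic absolutely irreducible subspaces: the constant matrices, the standard representations $U_1$ and $U_2$ of the two factors, and
\[
U=\{X \mid \text{all row and column sums of $X$ vanish}\}.
\]
The complement $U^\perp$ consists of the matrices $(x_i+y_j)$. Put $C(X)=\sum X_{ij}^3$.

A cubic invariant is a combination of sums $\sum X_{i_1j_1}X_{i_2j_2}X_{i_3j_3}$ in which some row indices, and some column indices, are identified. Such a sum vanishes on $U$ if an index occurs only once. Hence every cubic invariant on $U$ is a multiple of $C$. The same argument, with one family of indices, applies to $U_1$ and $U_2$.

We regard $M(k,d)$ as the upper right block of $M(k+d,k+d)$, on which $G$ acts by conjugation. The diagonal blocks contain no copy of $U$. Every copy of $U$ is therefore the image of an isometry
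\begin{equation}\label{eq:copy}
X\mapsto\begin{pmatrix}0&X\cos\phi\\ X^\top\sin\phi&0\end{pmatrix}.
\end{equation}
Invariants of a subrepresentation are extended to the whole space by orthogonal projection.

\subsection{Tangency sets for odd $kd$}
\begin{lemma}\label{lem:two}
Let $\Pi$ be an orthogonal projection of $\RR^m$ whose entries are rational with odd denominators. Then $\sum x_i^3$ is a Morse function on the unit sphere of the image of $\Pi$.
\end{lemma}
\begin{proof}
Write $x^2$ for the entrywise square. At a critical point, $\Pi x=x$ and $\Pi x^2=\eta x$. The symmetric matrix $B=2\Pi\diag(x)\Pi-\eta I$ preserves the image of $\Pi$ and the line $\RR x$. It therefore preserves the tangent space of the sphere, on which $3B$ is the Hessian. It suffices to show that $B$ is invertible.

Extend the $2$-adic absolute value to $\CC$, and divide $x$ and $\eta$ by a coordinate of $x$ of largest absolute value. In the residue field, squaring is additive and fixes the entries of $\Pi$. Thus $\Pi x^2\equiv(\Pi x)^2=x^2\not\equiv0$. It follows that $\eta$ is a unit, and so $B\equiv\eta I$ is invertible.
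\end{proof}

\begin{thm}[Determinacy, $kd$ odd]\label{thm:odd}
Let $kd$ be odd and let $f$ be invariant on $M(k,d)$. Assume that $\nabla^2f(0)$ has four distinct eigenvalues and that $f_3$ vanishes identically on none of $U_1,U_2,U$. Then the germ of $\mho(f)$ is a finite union of smooth arcs with distinct initial directions, and these directions do not depend on $f$. In particular, a generic $f$ is $3$-determined.
\end{thm}
\begin{proof}
The projections onto $U_1,U_2,U$ have entries in $\ZZ[1/kd]$. On each of these spaces $f_3$ is a nonzero multiple of $C$, and so is Morse on the sphere by Lemma \ref{lem:two}. By Lemma \ref{lem:blow} and the implicit function theorem, $\mho(f)$ consists of one arc for each critical point of $C$ on the three spheres, together with two arcs of constant matrices.
\end{proof}

\subsection{A curve of singular points of the cubic}
For the rest of the article, $kd$ is even and $4\le r\le\min\{k,d\}/3000$. Exchanging rows and columns if necessary, we take $k$ even. Let $n$ be the even number in $\{r+1,r+2\}$, so that $n\ge6$ and $k,d\ge2000n$. Put
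\[
N=80n,\qquad \omega=\exp(2\pi\sqrt{-1}/N),
\]
and let $\beta\in\{5,6\}$ have the parity of $d$.

A matrix $W\in U$ is a singular point of $C|_U$ exactly when $W_{ij}^2=x_i+y_j$ for some numbers $x_i,y_j$, which we call \emph{potentials}. We construct a curve $W(s)$ of such matrices by giving potentials and signs.

\smallskip\noindent\emph{Rows and columns.}
There are $16N$ \emph{core rows}
\[
(c,\eps,a,l)\in\{2,4\}\times\{\pm\}\times\ZZ_N\times\ZZ_4,
\]
and we call $(c,\eps)$ the \emph{class} of the row. The \emph{core columns} are $\beta$ \emph{anchor} columns, four \emph{base} columns $l'\in\ZZ_4$, and $4N$ \emph{ring} columns $(b,l')\in\ZZ_N\times\ZZ_4$. The remaining rows and columns are even in number. We arrange them as \emph{paired} rows $(p,\pm)$ and \emph{paired} columns $(q,\pm)$. There are at least $360n$ labels $p$ and at least $360n$ labels $q$.

\smallskip\noindent\emph{Gadgets.}
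Consider the prism over an $n$-cycle. It is a $3$-connected cubic graph with $2n$ vertices and $3n$ edges. Let $\delta(v)$ be the set of edges at $v$. A \emph{gadget} consists of the $8n$ row labels $(v,S)$, where $S:\delta(v)\to\FF_2$ has sum zero, and the $6n$ column labels $(e,S')$, where $S':\{e\}\to\FF_2$. The corresponding paired rows and columns are said to lie \emph{over} $v$ and $e$.

Among the labels $p,q$ choose $40$ disjoint gadgets, one for each even residue class modulo $80$. If $q$ belongs to a gadget, let $A_q\subset\ZZ_N$ be the residue class of that gadget. Otherwise let $A_q=\emptyset$. Set
\[
\Gamma_{pq}=(-1)^{S(e)+S'(e)}
\]
if $p=(v,S)$ and $q=(e,S')$ belong to the same gadget and $e\in\delta(v)$. Set $\Gamma_{pq}=1$ in all other cases.

\smallskip\noindent\emph{Potentials.}
A core row of class $(c,\eps)$ has potential $x_c=c^2/(\beta^2-c^2)$, and a paired row has potential $x_4$. Note that $0<x_2<x_4$. The anchor, base and ring columns have potentials $0$, $1$ and $s$, where $s>-x_2$. The columns $(q,\pm)$ have as potential the unique $y_q>-x_2$ with
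\begin{equation}\label{eq:yq}
(2-2|A_q|/N)\sqrt{x_2+y_q}=\sqrt{x_4+y_q}.
\end{equation}
All sums of a row and a column potential are positive.

\smallskip\noindent\emph{Signs.}
For $m\in\{0,\pm2,4\}$ fix $\chi_m:\ZZ_4\to\{\pm1\}$ with sum $m$. Define even functions on $\ZZ_N$, each with sum zero, by
\[
w_{2+}=4\cdot\mathbf 1_{\{0\}}-2\cdot\mathbf 1_{\{\pm1\}},\quad
w_{4-}=4\cdot\mathbf 1_{\{0\}}-2\cdot\mathbf 1_{\{\pm2\}},\quad
w_{2-}=w_{4+}=0.
\]
On the classes $(2,+)$, $(2,-)$, $(4,+)$, $(4,-)$, let $J_q(c,\eps,a)$ equal, respectively,
\[
1-2\cdot\mathbf 1_{A_q}(a),\qquad 1,\qquad -1,\qquad (-1)^a.
\]
Now let $W(s)_{ij}=\pm\sqrt{x_i+y_j}$, with signs as follows.
\[
\begin{array}{l|cc}
 & \text{core row }(c,\eps,a,l) & \text{paired row }(p,\eps)\\\hline
\text{anchor column} & -\eps & -\eps\\
\text{base column }l' & \eps\chi_c(l-l') & \eps\\
\text{ring column }(b,l') & \chi_{w_{c\eps}(a-b)}(l-l') & \eps(-1)^b\\
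\text{paired column }(q,\eps') & \eps'J_q(c,\eps,a) & \eps\eps'\Gamma_{pq}
\end{array}
\]

We check that $W(s)\in U$. The two members of a pair cancel, so only sums over the core matter. Each row sums to zero on the ring columns, and also on the other core columns because $c\sqrt{x_c+1}=\beta\sqrt{x_c}$. In an anchor or base column, the classes $(c,+)$ and $(c,-)$ cancel. A ring column sums to zero because each $w_{c\eps}$ does. In the column $(q,+)$, by \eqref{eq:yq}, the core entries in rows of potential $x_2$ and $x_4$ sum to $M_q$ and $-M_q$, respectively, where $M_q=4N\sqrt{x_4+y_q}$. Thus $W(s)$ is a singular point of $C|_U$, and $C(W(s))=0$ by Euler's identity.

\smallskip\noindent\emph{Symmetries.}
Let $\cZ$ be the cycle space of the prism over $\FF_2$. It acts on a gadget by adding a cycle to every $S$ and $S'$. Let
\[
H=S_\beta\times\ZZ_4\times\cZ^{40}\le G,
\]
where $S_\beta$ permutes the anchor columns, $\ZZ_4$ shifts $l$ and $l'$ simultaneously, and each factor $\cZ$ acts on one gadget. Let $\cD$ be the dihedral group of maps $a\mapsto\pm a+2m$ of $\ZZ_N$. It acts on core rows and ring columns, and it permutes the gadgets as it permutes their residue classes. Both $H$ and $\cD$ fix $W(s)$, and $\cD$ normalizes $H$. Since $80$ divides $N/2$, the subgroup $\cD_0$ generated by $a\mapsto-a$ and $a\mapsto a+N/2$ fixes \emph{gadget $0$}, that of the residue class $0$, pointwise.

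\begin{lemma}\label{lem:kernel}
There is $s_0>-x_2$ such that the following hold for $W=W(s_0)$ and $W'=\frac{dW}{ds}(s_0)$.
\begin{enumerate}[leftmargin=*]
\item The kernel of the Hessian of $C|_{U^H}$ at $W$ is
\[
\RR W\oplus\RR W'\oplus\{Z_z\mid z\in\CC\},\qquad (Z_z)_{ij}=(\xi_i+\zeta_j)/W_{ij}.
\]
Here $\zeta=\re(z\omega^b)$ on the ring columns, $\xi$ is a fixed nonzero multiple of $\re(z\omega^a)$ on each of the classes $(2,+)$ and $(4,-)$, and all other $\xi_i,\zeta_j$ vanish.
\item $\sum W'_{ij}(Z_z)_{ij}^2$ is a positive multiple of $|z|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A matrix $Z\in U^H$ lies in the kernel at $W=W(s)$ if and only if $W_{ij}Z_{ij}=\xi_i+\zeta_j$ for some $H$-invariant $\xi,\zeta$. These are unique up to adding a constant to $\xi$ and subtracting it from $\zeta$. We must therefore solve
\begin{equation}\label{eq:ker}
\sum_j\frac{\xi_i+\zeta_j}{W_{ij}}=0\ \text{ for all } i,\qquad
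\sum_i\frac{\xi_i+\zeta_j}{W_{ij}}=0\ \text{ for all } j.
\end{equation}
Put
\[
\Delta_c=\frac{\beta}{\sqrt{x_c}}-\frac{c}{\sqrt{x_c+1}}=\frac{(\beta^2-c^2)^{3/2}}{\beta c},\qquad\text{so that }\Delta_2>\Delta_4>0.
\]

We first eliminate the pairs. The sum of $1/W_{ij}$ over the core equals $-\Delta_4\ne0$ in the row $(p,+)$. In the column $(q,+)$ it equals $M_q((x_2+y_q)^{-1}-(x_4+y_q)^{-1})\ne0$. Adding the two equations of a pair thus gives $\xi_{(p,+)}=\xi_{(p,-)}$ and $\zeta_{(q,+)}=\zeta_{(q,-)}$. The pairs then cancel from every sum in \eqref{eq:ker}. The remaining equation of each pair determines its unknown from those of the core.

By $H$-invariance, the core unknowns are functions $\xi_{c\eps}$ and $\zeta$ on $\ZZ_N$, and values $\zeta_0,\zeta_1$ on the anchor and base columns. With $*$ denoting convolution, the row equations read
\begin{equation}\label{eq:xi}
\Delta_c\,\xi_{c\eps}=\frac{c\,\zeta_1}{\sqrt{x_c+1}}-\frac{\beta\,\zeta_0}{\sqrt{x_c}}+\frac{\eps\, w_{c\eps}*\zeta}{\sqrt{x_c+s}}.
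\end{equation}
Thus $\xi_{c+}$ and $\xi_{c-}$ have the same sum, and the anchor and base equations hold automatically. The ring equations are $\sum_{c,\eps}w_{c\eps}*\xi_{c\eps}/\sqrt{x_c+s}=0$, that is,
\[
\frac{w_{2+}*w_{2+}*\zeta}{\Delta_2(x_2+s)}=\frac{w_{4-}*w_{4-}*\zeta}{\Delta_4(x_4+s)}.
\]
The Fourier transforms are $\hat w_{2+}(\theta)=4-4\cos\theta$ and $\hat w_{4-}(\theta)=4\cos^2(\theta/2)\,\hat w_{2+}(\theta)$. Constants are always solutions. A frequency $\theta\ne0$ gives a solution exactly when
\begin{equation}\label{eq:cross}
16\cos^4(\theta/2)=\frac{\Delta_4(x_4+s)}{\Delta_2(x_2+s)}.
\end{equation}
On $s>-x_2$, the right-hand side decreases from $\infty$ to $\Delta_4/\Delta_2<1$. Let $s_0$ solve \eqref{eq:cross} for $\theta=2\pi/N$. At $s_0$, the only solutions are $\theta=\pm2\pi/N$.

The solution space of \eqref{eq:ker} has dimension five, so the kernel has dimension four. It contains the independent $\cD$-fixed vectors $W$ and $W'$. Define $Z_z$ by $\zeta_0=\zeta_1=0$ and $\zeta(b)=\re(z\omega^b)$. The unknowns of the pairs then vanish, because $(-1)^b$ and $J_q$ have period $80$ and $\omega^{80}\ne1$. This proves (1).

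For (2), note that $W'_{ij}=1/(2W_{ij})$ in the ring columns and $W'_{ij}=0$ elsewhere. The paired rows cancel. Let $\Lambda>0$ be the common value of $\hat w_{c\eps}(2\pi/N)^2/(\Delta_c(x_c+s_0))$ for the classes $(2,+)$ and $(4,-)$. Since $w_{c\eps}$ has sum zero, \eqref{eq:xi} gives
\begin{align*}
\sum W'_{ij}(Z_z)_{ij}^2&=4\sum_{c,\eps}\frac{\langle\xi_{c\eps},w_{c\eps}*\zeta\rangle}{(x_c+s_0)^{3/2}}\\
&=2N\Lambda\Big(\frac1{x_2+s_0}-\frac1{x_4+s_0}\Big)|z|^2.\qedhere
\end{align*}
\end{proof}

The group $\cD$ acts on the $z$-plane by $z\mapsto\omega^{2m}z$ and $z\mapsto\omega^{2m}\bar z$, with $N/2$ rotations and $N/2$ mirror lines. The subgroup $\cD_0$ acts by $z\mapsto\pm z,\pm\bar z$. We write
\[
u(s)=W(s_0+s)/\|W(s_0+s)\|,\qquad u=u(0).
\]

\subsection{A symmetry of the invariants of low degree}
Fix a vertex $v_0$ and an edge $e_0\in\delta(v_0)$. In this subsection and the next, ``over'' refers to gadget $0$. A \emph{cell} is either the set of rows or columns of one sign over a given vertex or edge, or a single row or column outside gadget $0$.

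\begin{lemma}\label{lem:hidden}
There is an orthogonal involution $\sigma$ of $M(k+d,k+d)^H$ with the following properties.
\begin{enumerate}[leftmargin=*]
\item $P\circ\sigma=P$ for every $G$-invariant polynomial $P$ of degree less than~$n$.
\item $\sigma$ preserves $V^H$ for every subrepresentation $V$. It commutes with $\cD_0$ and with the maps \eqref{eq:copy}.
\item On $M(k,d)^H$, $\sigma$ permutes entries within rows. The matrix $\sigma W$ is obtained from $W$ by negating $\Gamma_{pq}$ for $p$ over $v_0$ and $q$ over $e_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The prism has no edge cut of size one or two, so its edges define distinct nonzero linear forms on $\cZ$. Together with $0$, each set $\delta(v)$ or $\{e\}$ is thus a subspace of $\cZ^*$, and the labels $S$ are the linear functionals on that subspace. Two such subspaces meet in $0$ and their common edges.

For an ordered pair of indices in gadget $0$ (rows or columns), define the \emph{discrepancy} to be $S+S'$ restricted to the common edges. If there is no common edge, or an index lies outside gadget $0$, the discrepancy is empty. Functionals on two subspaces that agree on the intersection extend to a functional on $\cZ^*$, that is, to an element of $\cZ$. Hence a matrix is fixed by the factor $\cZ$ of gadget $0$ exactly when each entry depends only on the two cells and the discrepancy.

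Define $\sigma$ on such matrices by exchanging the two values of the discrepancy whenever exactly one of the two indices lies over $v_0$ and their common edge is $e_0$. Item (3) follows. The map $\sigma$ preserves the four blocks, and commutes with transposition and with every permutation in $G$ that fixes gadget $0$ pointwise. In particular, it acts on $H$-fixed matrices and commutes with $\cD_0$.

We claim that for each vertex $v$ there is $\pi\in G$, preserving all cells, such that
\[
(\sigma X)_{ij}=X_{\pi i,\pi j}\quad\text{whenever neither $i$ nor $j$ lies over $v$.}
\]
For $v=v_0$ take the identity. Otherwise choose a path from $v_0$ to $v$ that starts with $e_0$. Let $\pi$ add this path to all labels of gadget $0$ except those over $v_0$ and $v$. For indices not over $v$, this changes precisely the discrepancies that $\sigma$ changes, which proves the claim.

Write $P=\sum_FP_F$, where $P_F$ collects the monomials for which $F$ is the set of vertices that have an index over them. Each $P_F$ is invariant under permutations preserving the cells. A monomial of degree less than $n$ has fewer than $2n$ indices, so $F$ omits some vertex $v$. The claim gives $P_F\circ\sigma=P_F$, and (1) follows. Applying (1) to the squared norms of equivariant orthogonal projections shows that $\sigma$ is orthogonal and completes (2).
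\end{proof}

\subsection{An invariant that detects the twist}
For $X\in U$, put $C_i(X)=\sum_jX_{ij}^3$ and $C'_j(X)=\sum_iX_{ij}^3$. For a row $i$, define
\[
B_i(X)=\sum X_{ij_{e_0}}C'_{j_{e_0}}\prod_v\Big(C_{i_v}\prod_{e\in\delta(v)}X_{i_vj_e}\Big).
\]
The sum is over all choices of a row $i_v$ for each vertex and a column $j_e$ for each edge of the prism. The squared norm of a row of $u$ depends only on its potential $x_c$. Denote it by $\kappa_c$, and note that $\kappa_2\ne\kappa_4$. Set
\[
\Xi_i(X)=\prod_{c=2,4}\Big(\sum_jX_{ij}^2-\kappa_c\|X\|^2\Big),\qquad
h=\sum_iB_i\,\Xi_i^n,\qquad h_*=\sum_i\Xi_i^2.
\]
These are homogeneous $G$-invariants, with $\deg h=16n+4$ and $\deg h_*=8$.

\begin{lemma}\label{lem:h}
The functions $h\circ\sigma$ and $h_*\circ\sigma$ vanish at $u$ to order at least $n$ and $2$, respectively. There are constants $K_1\in\RR$, $K_2\ne0$ and $K_3>0$ such that
\begin{align*}
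(h\circ\sigma)(u+Z_z)&=K_1|z|^n+K_2\re z^n+O(|z|^{n+1}),\\
(h_*\circ\sigma)(u+Z_z)&=K_3|z|^2+O(|z|^3).
\end{align*}
\end{lemma}
\begin{proof}
We have $\Xi_i\circ\sigma=\Xi_i$ and $\Xi_i(u)=0$, which gives the orders of vanishing. By Lemma \ref{lem:kernel}, $\sum_jW_{ij}(Z_z)_{ij}=d\,\xi_i$ and $\langle W,Z_z\rangle=0$. So $D\Xi_i(u)Z_z$ is a fixed nonzero multiple of $\re(z\omega^a)$ on each of the classes $(2,+)$ and $(4,-)$, and vanishes on all other rows. This proves the formula for $h_*$.

We claim that there is $K\ne0$ such that, for every core row $i$ and any label $q$ of gadget $0$,
\begin{equation}\label{eq:diff}
B_i(W)-B_i(\sigma W)=K\,W_{i,(q,+)}.
\end{equation}
At $W$ we have $C_i=\sum_jW_{ij}y_j$ and $C'_j=\sum_iW_{ij}x_i$, and likewise at $\sigma W$. Pairs cancel in these sums, so the values are the same at both matrices and are constant on cells. In particular,
\[
C_{(p,\eps)}=4\eps\sqrt{x_4+1},\qquad C'_{(q,\eps')}=\eps'M_q(x_2-x_4)\ne0.
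\]

Group the terms of $B_i$ by the cells in which the indices $i_v,j_e$ lie. Call a factor $X_{i_vj_e}$ \emph{active of type $(v',e')$} if $i_v$ lies over $v'$ and $j_e$ lies over $e'\in\delta(v')$. Within a group, only the active factors vary, and they do so through the characters $(-1)^{S(e')}(-1)^{S'(e')}$. Summing over the labels of each index, we find that the group contributes zero unless:
\begin{itemize}[leftmargin=*]
\item each column index occurs in an even number of active factors;
\item for each row index over a vertex $v'$, the three edges at $v'$ occur in its active factors with multiplicities of the same parity.
\end{itemize}
If both conditions hold, the product of the characters is identically $1$.

Consider a contributing group. Let $o(v')$ count the row indices over $v'$ whose three multiplicities are odd. Modulo $2$, the number of active factors of type $(v',e')$ is $o(v')$. By the first condition, $o$ has the same parity at the two ends of each edge, and hence at all vertices. Passing from $W$ to $\sigma W$ multiplies the contribution by $(-1)^{o(v_0)}$.

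If the contribution changes, then every $o(v')$ is odd. There are only $2n$ row indices, so exactly one lies over each vertex and all factors $X_{i_vj_e}$ are active. In the product over $v$, each row sign $\eps$ then occurs four times and each column sign $\eps'$ twice. The contribution at $W$ is therefore a positive multiple of $W_{i,(q,+)}C'_{(q,+)}$, with a coefficient independent of $i$. One such group is obtained by placing each $i_v$ over $v$ and each $j_e$ over $e$. This proves \eqref{eq:diff}.

By symmetry, $B_i(W)$ depends on a core row only through its class and the parity of $a$. By \eqref{eq:diff} and the definition of $J_q$, the same is true of $B_i(\sigma W)$, apart from a nonzero multiple of the indicator of $80\mid a$ in the class $(2,+)$. Since $n<N/2$, the sum of $(\re(z\omega^a))^n$ over all $a$ of one parity is a multiple of $|z|^n$. Finally, $\omega^{80}$ is a primitive $n$th root of unity, so
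\[
\sum_{80\mid a}(\re(z\omega^a))^n=\frac n{2^n}\Big(\binom n{n/2}|z|^n+2\re z^n\Big).\qedhere
\]
\end{proof}

\subsection{Reduction to three variables}
Let $V\subseteq M(k+d,k+d)$ be a subrepresentation containing a copy of $U$, and put $L=V^H$. We impose three conditions on an invariant function $f$ on $V$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Some eigenspace $E$ of $\nabla^2f(0)$ is a copy of $U$. We identify it with $U$ by \eqref{eq:copy}.
\item $f_3|_E=a_3C$ with $a_3\ne0$.
\item $\gamma\coloneqq\frac{d}{ds}(f_4+R)(u(s))|_{s=0}\ne0$, with $R$ given by Lemma \ref{lem:blow} for $f|_L$.
\end{enumerate}
The conditions are open. They are attained by adding small multiples of the invariants $\|X\|^2$, $C$ and
\[
Q(X)=\sum_i\Big(\sum_jX_{ij}^2-\|X\|^2/k\Big)^2
\]
of a copy of $U$ on which the Hessian is scalar. For (G3), observe that $Q(W(s))$ is a positive constant, while $\|W(s)\|^2$ has positive derivative.

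Let $\cG$ be the set of $\cD_0$-invariant functions on $L$ with the same $4$-jet as $f|_L$. By Lemma \ref{lem:hidden}, it contains $f'\circ\sigma$ for every $G$-invariant $f'$ with $T^4f'=T^4f$. For $g\in\cG$, form $\bar g$ on $\cS(U^H)$ by Lemma \ref{lem:blow}. Near $u$ we use the $\cD$-equivariant chart
\[
(s,z,Y)\mapsto\frac{u(s)+Z_z+Y}{\|u(s)+Z_z+Y\|},
\]
where $Y$ ranges over the orthogonal complement in $U^H$ of the kernel in Lemma \ref{lem:kernel}. The Hessian of $\bar g(\cdot,0)=a_3C$ in $Y$ is nondegenerate. So $\partial_Y\bar g=0$ has a unique small solution $Y=O(|t|+s^2+|z|^2)$, and it vanishes when $z=0$ and $t=0$. Substitution gives a smooth function $\varphi(s,z,t)$. For small $t>0$, the critical points of $\varphi(\cdot,\cdot,t)$ near the origin correspond bijectively to the points of $\mho(g)$ of norm $t$ in a conical neighborhood of $u$.

Since $u(s)$ is a singular point of $C|_U$, Lemma \ref{lem:blow} gives
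\begin{equation}\label{eq:axis}
\varphi(s,0,t)=t\,(f_4+R)(u(s))+O(t^2).
\end{equation}
Below, $O(j)$ denotes terms of order at least $j$ in the variables shown. The vector $su'(0)+Z_z$ lies in the kernel, so
\[
\varphi(s,z,0)=a_3C(su'(0)+Z_z)+O(4)=\alpha s|z|^2+O(4),\qquad\alpha\ne0.
\]
Here the terms odd in $z$ vanish by $\cD_0$-invariance, and the term in $s^3$ vanishes by \eqref{eq:axis}. That $\alpha\ne0$ follows from Lemma \ref{lem:kernel}(2) and the identity $\sum W_{ij}(Z_z)_{ij}^2=0$. Negating the identification \eqref{eq:copy} changes the sign of $\alpha$ and not that of $\gamma$. We may thus assume that $\tau\coloneqq-\gamma/\alpha>0$.

Write $z=z_1+\sqrt{-1}\,z_2$. The function $\varphi$ is even in $z_1$ and in $z_2$, so $\varphi=\psi(s,\rho_1,\rho_2,t)$ with $\rho_j=z_j^2$ and $\psi$ smooth. We have $\partial_{\rho_j}\psi(0)=0$ and
\[
\partial_s\psi=\alpha(\rho_1+\rho_2-\tau t)+O(2).
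\]
The Hessian of $\psi$ in $(s,\rho_1)$ has determinant $-\alpha^2$ at the origin. Hence the equations $\partial_s\psi=\partial_{\rho_1}\psi=0$ determine $s$ and $\rho_1$ as smooth functions of $(\rho_2,t)$, with
\begin{equation}\label{eq:rho}
\rho_1=\tau t-\rho_2+O(2).
\end{equation}
Let $\Psi(\rho_2,t)$ be the resulting value of $\psi$. The critical points of $\varphi(\cdot,\cdot,t)$ with $z_1\ne0$ are then given by
\begin{equation}\label{eq:last}
z_2\,\partial_{\rho_2}\Psi(z_2^2,t)=0,\qquad \rho_1(z_2^2,t)>0.
\end{equation}
In particular, $z_2=0$ gives two tangency arcs. Their degeneracy is measured by
\[
\mu_g(t)=\partial_{\rho_2}\Psi(0,t).
\]
The Taylor series of $\mu_g$ does not depend on the choice of $\psi$, and each of its coefficients depends continuously on a finite jet of $g$. Put $\ell_0=33n/2$.

\begin{lemma}\label{lem:mu}
Assume \textup{(G1)--(G3)} and let $g\in\cG$.
\begin{enumerate}[leftmargin=*]
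\item If $g$ is $\cD$-invariant, then $\mu_g=O(t^{20n-1})$, and $\varphi(\cdot,\cdot,t)$ has at least $80n$ critical points that tend to the origin as $t\to0^+$.
\item If $\mu_g$ vanishes to order at most $\ell$, then for small $t>0$ the function $\varphi(\cdot,\cdot,t)$ has at most $4\ell+4$ critical points in a fixed neighborhood of the origin.
\item For $\ell=\ell_0$ and for every $\ell\ge\ell_0+8$, there are a homogeneous $G$-invariant $h_\ell$ of degree greater than $\max\{r,\ell-n\}$ and a constant $c_\ell\ne0$, both independent of $g$, such that
\[
\mu_{g+\lambda h_\ell\circ\sigma}(t)=\mu_g(t)+c_\ell\lambda t^\ell+O(t^{\ell+1})\qquad\text{for all }\lambda\in\RR.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $\varphi$ is invariant under a rotation of order $40n$. Its Taylor terms of degree less than $40n$ in $z$ therefore depend on $z$ only through $\rho_1+\rho_2$. So the Taylor series of $\partial_{\rho_2}\psi-\partial_{\rho_1}\psi$ has order at least $20n-1$. The function $\mu_g$ is the value of this difference along a smooth curve through the origin, which gives the estimate. Any of the $40n$ mirror lines can serve as the $z_1$-axis, and so each carries two critical points with $|z|^2\sim\tau t$.

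(2) By \eqref{eq:axis} and (G3), there is no critical point with $z=0$. There are two with $z_2=0$ and, in the same way, two with $z_1=0$. The others come in fours from the zeros of $\partial_{\rho_2}\Psi$ with $\rho_1,\rho_2>0$. By \eqref{eq:rho}, these zeros have $\rho_2/t$ bounded. Let $m\le\ell$ be the order of $\partial_{\rho_2}\Psi$ at the origin. As $t\to0$, the function $\varrho\mapsto t^{-m}\partial_{\rho_2}\Psi(t\varrho,t)$ converges, with all its derivatives and uniformly on bounded intervals, to a nonzero polynomial of degree at most $m$. By Rolle's theorem, it has at most $m$ zeros in a given bounded interval when $t$ is small.

(3) Write $\ell=\ell_0+9\iota+2j$ with $\iota\in\{0,1\}$ and $j\ge0$, and put $h_\ell=h\,h_*^\iota\|X\|^{2j}$. Its degree is $m=16n+4+8\iota+2j$. With $\nu=n/2+\iota$, we have $\ell=m+\nu-4$.

Carry out the reduction for the family $g+\lambda h_\ell\circ\sigma$. Every variable is eliminated at a stationary point, so Lemma \ref{lem:blow}(4) gives
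\[
\partial_\lambda\varphi=t^{m-3}h_\ell(\sigma\Theta),\qquad \Theta=u+Z_z+O(|s|+|t|+|z|^2).
\]
By Lemma \ref{lem:h}, in terms of Taylor series in $(s,\rho_1,\rho_2,t)$,
\[
\partial_\lambda\psi=t^{m-3}\big(P(\rho_1,\rho_2)+O(\nu+1)\big),
\]
where $P$ is the form of degree $\nu$ with $P(\cos^2\theta,\sin^2\theta)=K_3^\iota(K_1+K_2\cos n\theta)$. Differentiating twice at $\theta=0$ gives
\[
(\partial_2P-\partial_1P)(1,0)=-n^2K_3^\iota K_2/2\ne0.
\]
By stationarity and \eqref{eq:rho}, $\partial_\lambda\Psi=t^{m-3}(P(\tau t-\rho_2,\rho_2)+O(\nu+1))$. Hence
\[
\partial_\lambda\mu=(\partial_2P-\partial_1P)(1,0)\,\tau^{\nu-1}t^{\ell}+O(t^{\ell+1}).
\]
The leading coefficient depends on neither $g$ nor $\lambda$, and we may integrate in $\lambda$.
\end{proof}

\subsection{Tangency sets for even $kd$}
A \emph{crossing} of a set is a point from which four otherwise disjoint arcs in the set emanate.

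\begin{thm}[Failure of determinacy, $kd$ even]\label{thm:even}
Let $kd$ be even and $4\le r\le\min\{k,d\}/3000$. Let $V$ be $M(k,d)$, $M(k+d,k+d)$, or any subrepresentation of the latter that contains a copy of $U$. For a generic $S_k\times S_d$-invariant function $f$ on $V$, the following hold.
\begin{enumerate}[leftmargin=*]
\item There is a ray in $V^H$ such that, in any sufficiently narrow cone of $V^H$ about it, every small sphere meets $\mho(T^rf)$ in at least $80n$ points and $\mho(f)$ in at most $66n+4$ points. Here $n$ is the even number in $\{r+1,r+2\}$.
\item There are smooth invariant functions $f'$ and $f''$, with $T^rf'=T^rf''=T^rf$, such that the germ of $\mho(f')$ is a finite union of arcs meeting only at the origin, while $\mho(f'')$ has crossings accumulating at the origin.
\end{enumerate}
In particular, $f$ is not $r$-determined.
\end{thm}
\begin{proof}
Assume (G1)--(G3), and assume that $\mu_{f\circ\sigma}$ vanishes to order at most $\ell_0$. The last condition is open. It is also dense, since by Lemma \ref{lem:mu}(3) it can be attained by adding a small multiple of $h_{\ell_0}$.

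(1) Since $\sigma$ is an isometry of $L$, we have $\mho(f)\cap L=\sigma\,\mho(f\circ\sigma)$, and likewise for $T^rf$. By Lemma \ref{lem:hidden}, $(T^rf)\circ\sigma=T^rf$ on $L$, and this function is $\cD$-invariant. Take the ray through $\sigma u$, and apply Lemma \ref{lem:mu}(1) to $(T^rf)\circ\sigma$ and Lemma \ref{lem:mu}(2) to $f\circ\sigma$.

(2) Lemma \ref{lem:tame} gives $f'$. To construct $f''$, start from $T^rf$, for which $\mu=O(t^{20n-1})$. Since $20n-1\ge\ell_0+8$, Lemma \ref{lem:mu}(3) allows us to cancel the Taylor coefficients of $\mu$ one at a time, by adding multiples of $h_\ell$ for $\ell=20n-1,20n,\dots$. The degrees of these corrections exceed $r$ and tend to infinity. By Borel's lemma and averaging over $G$, there is a smooth invariant $g$ with $T^rg=T^rf$ such that $\mu_{g\circ\sigma}$ is flat at $t=0$.

Let $\Psi(\rho_2,t;\lambda)$ and $\mu(t;\lambda)$ be the functions associated with the family $(g+\lambda h_{\ell_0})\circ\sigma$. By Lemma \ref{lem:mu}(3),
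\[
\mu(t;\lambda)=\mu(t;0)+t^{\ell_0}F(t,\lambda),
\]
where $F$ is smooth, $F(t,0)=0$ and $F(0,\lambda)=c_{\ell_0}\lambda$. The implicit function theorem now gives a smooth function $\lambda(t)$, flat at $0$, such that for small $t$
\[
\mu(t;\lambda(t))=\exp(-1/t^2)\sin(1/t).
\]
Extend $\lambda$ smoothly to $\RR$, and put $f''(X)=g(X)+\lambda(\|X\|)h_{\ell_0}(X)$. This function is smooth because $\lambda$ is flat. It is invariant and has the same Taylor series as $g$.

On the sphere of radius $t$, the function $f''$ agrees with $g+\lambda(t)h_{\ell_0}$. Hence the solutions $(z_2,t)$ of \eqref{eq:last} for $\Psi(\rho_2,t;\lambda(t))$, taken with $z_1>0$, map continuously and injectively into $\mho(f'')$. They include the line $z_2=0$. At $t_j=1/(j\pi)$, the function $\partial_{\rho_2}\Psi(0,t;\lambda(t))$ has a simple zero. For large $j$, the implicit function theorem therefore gives a second curve of solutions through $(0,t_j)$, on which $t$ is a smooth function of $z_2^2$. Each $(0,t_j)$ thus yields a crossing of $\mho(f'')$.

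The germ of $\mho(f')$ has no crossing away from the origin. So the germs of $\mho(f')$ and $\mho(f'')$ are not homeomorphic, and they cannot both be homeomorphic to that of $\mho(f)$.
\end{proof}

\begin{rems}
1) Item (1) compares $f$ with its Taylor polynomial in one direction and one fixed point space. We do not claim that the total numbers of their arcs differ.\\
2) We have not tried to optimize the constant $3000$. The exact order of determinacy for even $kd$ remains open. It lies between the lower bound $\Omega(\min\{k,d\})$ proved here and the upper bound $O(k^2d^2)$ of \cite{A}.
\end{rems}

\end{document}
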